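\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calP}{\mathcal P}
\newcommand{\calE}{\mathcal E}
\newcommand{\calX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\Av}{\operatorname{Av}}
\allowdisplaybreaks

\title{Robbins without Cover:\\ Almost Sure Regret for Arbitrary Classes of Bounded Bets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bettor observes iid data and is compared with the best bet in hindsight from a given class. For fair bets on a bounded mean, \citet{AR26} showed that the almost sure regret is at most $(1+o(1))\ln\ln n$, and that this is sharp. We determine the optimal almost sure regret for every bounded class that allows fractional stakes and contains a non-trivial fair bet. No assumption is made on dimension, convexity, smoothness or entropy. Let $L_n$ be the hindsight-optimal log-wealth and $M_n=\max_{m\le n}\E L_m$. The optimal regret has exact order $\max\{M_n,\ln\ln n\}$, with leading constant $1$ whenever one of the two terms dominates. In particular, almost sure $O(\ln\ln n)$ regret is possible if and only if $L_n/\ln\ln n$ is bounded in probability. If this ratio tends to zero in probability, its almost sure upper limit is exactly $1$. We give path-wise regret bounds and a distribution-free e-process that witnesses this law. The upper bound $1$ also holds for the likelihood ratio of every statistical model of finite local bracketing dimension, including unbounded and irregular ones. The main tool is a thinning inequality for suprema of products of independent factors.
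\end{abstract}

\section{Introduction}\label{sec:intro}
A bettor who doubts a claim about a data stream can wager against it. In each round her wealth is multiplied by a payoff whose expectation under the claim is at most one. She is given a class of such bets, and is measured against an oracle that sees the data first and then repeats the best bet in the class. Her \emph{regret} is the amount by which her log-wealth falls short of the oracle's.

\citet{AR26} study this game for the bets $1-\lambda(x-m_0)$ on the mean of $[0,1]$-valued data. They show that one mixture over $\lambda$ has the $O(\ln n)$ worst-case regret of \citet{cover} and, in the manner of \citet{robbins}, regret at most $(1+o(1))\ln\ln n$ almost surely under the claim. The constant $1$ cannot be lowered. The same mixture grows at the optimal rate under alternatives and witnesses the upper law of the iterated logarithm (LIL).

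Their analysis uses a prior on an interval and a quadratic expansion of the log-wealth. Bets that depend on covariates, bets on a whole distribution function, and likelihood ratios of irregular models need not admit either. Some of these games have linear worst-case regret. This leaves three questions. Which classes of bets have almost sure $\ln\ln n$ regret? Does the constant $1$ depend on a quadratic approximation? What is the almost sure regret of the other classes? We answer all three for iid data and bounded bets. The only feature of the class that matters is the typical size of the oracle's log-wealth at fixed times.

\paragraph{Setup.} Let $X_1,X_2,\dots$ take values in a measurable space $\calX$. A \emph{bet} is a measurable function $f:\calX\to[0,\infty)$. Staking a fraction $\lambda$ of one's wealth on $f$ gives the bet $f_\lambda:=1+\lambda(f-1)$. Except in Section~\ref{sec:unbounded}, $\calF$ is a non-empty class of bets such that
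\begin{itemize}
\item[(A1)] $f_\lambda\in\calF$ whenever $f\in\calF$ and $\lambda\in[0,1]$;
\item[(A2)] $f\le B$ for all $f\in\calF$, where $2\le B<\infty$.
\end{itemize}
For measurability, we always assume that every member of $\calF$ is a pointwise limit of a sequence from a fixed countable subclass. The oracle's wealth, its logarithm, and the regret of a process $(W_n)$ are
\[
W_n^*:=\sup_{f\in\calF}\prod_{i=1}^nf(X_i),\qquad L_n:=\ln W_n^*,\qquad R_n:=L_n-\ln W_n .
\]
Thus $0\le L_n\le n\ln B$. Expectations refer to iid data from a law $P$, and we write $Pf:=\int f\,dP$. The claim being tested is $\calP:=\{P:Pf\le1\text{ for all }f\in\calF\}$. Our bounds involve
\[
M_n:=\max_{0\le m\le n}\E L_m,\qquad \kappa:=\frac{2(B-1)}{\ln B},\qquad \ell_n:=\ln(4+\ln n)+2\ln\ln(4+\ln n).
\]
Note that $\ell_n=(1+o(1))\ln\ln n$.

\paragraph{Contributions and roadmap.}
\begin{enumerate}
\item \textbf{The almost sure regret of every class.} Suppose that $\calF$ contains a non-trivial fair bet. Theorem~\ref{th:as} shows that the optimal regret has exact order $\max\{M_n,\ln\ln n\}$, with constant $1$ when either term dominates. It is $O(\ln\ln n)$ if and only if $L_n/\ln\ln n$ is bounded in probability, and
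\begin{equation}\label{eq:headline}
\frac{L_n}{\ln\ln n}\to0\ \text{ in probability}\quad\Longrightarrow\quad\limsup_{n}\frac{L_n}{\ln\ln n}=1\ \text{ almost surely}.
\end{equation}

\item \textbf{A dimension-free moment bound.} Theorem~\ref{th:moment} bounds every moment of $W_n^*$ of order below one in terms of $M_n$ and $B$ alone. It follows from a thinning inequality (Lemma~\ref{lem:thin}) that holds on any probability space.

\item \textbf{Path-wise regret and witnesses.} Theorem~\ref{th:path} gives a martingale whose regret is at most $\ell_n+\eps L_n+O(\eps^{-2}(1+M_n))$ on every path, for all $\eps\in(0,1]$ at once. Theorem~\ref{th:free} gives a process that is valid for all of $\calP$ and uses an empirical complexity in place of $M_n$. Section~\ref{sec:growth} derives their growth rates.

\item \textbf{Irregular models.} Theorem~\ref{th:model} drops (A1) and (A2), and proves the upper LIL with constant $1$ for every model of finite local bracketing dimension.
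\end{enumerate}

\section{Preliminaries}\label{sec:prelims}
\subsection{Background}

\paragraph{Wealth processes and Ville events.} By a \emph{wealth process} for $P$ we mean an e-process: a non-negative adapted process with $\E W_\tau\le1$ at all bounded stopping times. Non-negative supermartingales started at one are examples. Following \citet{AR26}, put $\calE_\alpha:=\{\sup_nW_n\le1/\alpha\}$ and $\calE_0:=\{\sup_nW_n<\infty\}$. By Ville's inequality, these events have probability at least $1-\alpha$ and probability one, respectively.

\paragraph{Subsample averages.} For a symmetric function $c_m$ of $m$ observations and $n\ge m$, let $\Av_n[c_m]$ be its average over the $m$-element subsamples of $X_1,\dots,X_n$. A supremum of averages is at most the average of the suprema, so
\begin{equation}\label{eq:avg}
\Av_n[L_m]\ge\frac mn L_n .
\end{equation}
If $c_m\ge0$ is integrable, then $(\Av_n[c_m])_{n\ge m}$ is a reverse martingale, and Doob's inequality gives
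\begin{equation}\label{eq:doob}
\PP\Big(\sup_{n\ge m}\Av_n[c_m]>x\Big)\le\frac{\E c_m}{x}.
\end{equation}

\paragraph{Contraction.} Let $\sigma_1,\sigma_2,\dots$ be independent fair signs. If $\chi_1,\dots,\chi_m$ are $a$-Lipschitz, then for any bounded families of reals $w_t$ and $z_{t,i}$ \citep{meir},
\begin{equation}\label{eq:contr}
\E_\sigma\sup_t\Big\{w_t+\sum_i\sigma_i\chi_i(z_{t,i})\Big\}\le\E_\sigma\sup_t\Big\{w_t+a\sum_i\sigma_iz_{t,i}\Big\}.
\end{equation}

\subsection{Literature Review}
Iterated-logarithmic regret on Ville events is implicit in \citet{OJ}. It was made explicit for sub-Gaussian and bounded data by \citet{ARsubG,AR26}. \citet{RR} prove the exact LIL for the $\operatorname{KL_{inf}}$ statistic, which is $L_n/n$ in the bounded-mean game. These works concern a single real betting parameter.

When $\calF$ consists of likelihood ratios, $L_n$ is the generalised log-likelihood ratio. Its almost sure size determines the smallest consistent model selection penalty \citep{HQ}. The closest results to ours are those of \citet{GvH}. Their Theorem~2.3 gives $\limsup_nL_n/\ln\ln n\le Cd$ for models of local bracketing dimension $d$, uniformly over a nested family of models. Their Theorem~2.6 identifies the constant when the normalised scores have a finite bracketing integral and an envelope in $L^{2+\alpha}$ for some $\alpha>0$. They note that the constant is $1$ in regular models of any dimension. For a fixed model, our Theorem~\ref{th:model} obtains the bound $1$ from their first hypothesis alone. Our Theorem~\ref{th:as} needs neither hypothesis.

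The form of \eqref{eq:headline} is modelled on the theorem of \citet{LT}, which reduces the LIL in Banach spaces to moment conditions and a statement in probability. That theorem does not apply here. The statistic $L_n$ is not the norm of a sum, and the oracle may earn its wealth from a handful of observations, where no quadratic approximation is valid.

Exponential bounds for likelihood ratios and excess empirical risks appear in \citet{WS} and \citet{BM}. Their constants do not give the tail exponent $1$ that \eqref{eq:headline} requires. \citet{GS} obtain near-optimal exponential moments in smooth finite-dimensional models. \citet{marchina} obtains the Cram\'er rate function, up to a correction term, for suprema of bounded empirical processes.

Lemma~\ref{lem:thin} is an analogue of the Tsirelson--Vitale inequality
\[
\ln\E\sup_te^{\langle t,Z\rangle-|t|^2/2}\le\E\sup_t\langle t,Z\rangle
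\]
for a standard Gaussian vector $Z$ \citep{vitale}. \citet{augeri} proves versions for Rademacher and exponential vectors by transportation. The case $\delta=1$ of our lemma is close to the Poissonian bound of \citet{BLM} for suprema of non-negative processes.

We borrow three further devices. These are reverse martingales combined with stitching \citep{MR}, split likelihood ratios averaged over splits \citep{WRB}, and offset Rademacher complexity \citep{LRS}.

\section{Warm Up: A Thinning Inequality}\label{sec:thin}
For fixed functions $u_i\ge0$ and independent data, $\ln\E\prod_iu_i(X_i)\le\E\sum_i(u_i(X_i)-1)$. The next lemma shows that a supremum can be inserted on both sides, provided that the sample on the right is thinned.

\begin{lemma}\label{lem:thin}
Let $X_1,\dots,X_n$ be independent, let $\delta\in(0,1]$, and let $\xi_1,\dots,\xi_n$ be iid $\operatorname{Ber}(\delta)$ and independent of the data. Let $u_{t,i}:\calX\to[\delta,\infty)$ be measurable, with $t$ ranging over a countable set. Then
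\begin{equation}\label{eq:thin}
\ln\E\sup_t\prod_{i=1}^nu_{t,i}(X_i)\le\frac1\delta\,\E\sup_t\sum_{i=1}^n\xi_i\big(u_{t,i}(X_i)-1\big).
\end{equation}
\end{lemma}
\begin{proof}
By monotone convergence, we may assume that there are finitely many $t$ and that the functions are bounded. Put $D_{t,i}:=\xi_i(u_{t,i}(X_i)-1)/\delta$. We show by induction on $n$ that, for all real weights $w_t$,
\begin{equation}\label{eq:ind}
\ln\E\max_te^{w_t}\prod_{i\le n}u_{t,i}(X_i)\le\E\max_t\Big\{w_t+\sum_{i\le n}D_{t,i}\Big\}.
\end{equation}

For $n=1$, shift the weights so that $\max_tw_t=0$. Then $s(x):=\max_te^{w_t}u_{t,1}(x)\ge\delta$. For an index $t$ attaining this maximum,
\[
u_{t,1}(x)=s(x)e^{-w_t}\ge s(x)(1-w_t)\ge s(x)-\delta w_t .
\]
On averaging over $\xi_1$, the right-hand side of \eqref{eq:ind} becomes
\[
\E\max_t\{\delta w_t+u_{t,1}(X_1)-1\}\ge\E s(X_1)-1\ge\ln\E s(X_1).
\]

For $n>1$, let $\E'$ integrate over $X_1,\dots,X_{n-1}$ and $\E''$ over $(X_n,\xi_n)$. Define
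\[
\Gamma:=\max_t\Big\{w_t+D_{t,n}+\sum_{i<n}\ln u_{t,i}(X_i)\Big\}.
\]
The case $n=1$, applied conditionally on $X_1,\dots,X_{n-1}$, bounds the left-hand side of \eqref{eq:ind} by $\ln\E'e^{\E''\Gamma}$. The functional $\Gamma\mapsto\ln\E'e^\Gamma$ is convex, so this is at most $\E''\ln\E'e^\Gamma$. Now apply the induction hypothesis with weights $w_t+D_{t,n}$.
\end{proof}

We apply the lemma with a function $u$ for which the right-hand side of \eqref{eq:thin} is a multiple of the log-wealth of a fractional bet.

\begin{theorem}\label{th:moment}
For $p\in(0,1)$, define
\[
\lambda_p:=\frac{B^{1-p}-1}{B-1},\qquad\delta_p:=1+\frac{p\ln p}{1-p},\qquad K_p:=\frac1{\lambda_p\delta_p}.
\]
For every law $P$ and every $n\ge1$,
\begin{equation}\label{eq:moment}
\frac1p\ln\E\big[(W_n^*)^p\big]\le K_pM_n .
\end{equation}
Moreover, $K_p\le\kappa/(1-p)^2$, and $K_p\to1$ as $p\to0$.
\end{theorem}
\begin{proof}
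Write $\eps=1-p$ and $\lambda=\lambda_p$. Then $\eps\ln B/(B-1)\le\lambda\le\eps$ and
\[
\delta_p=\sum_{k\ge1}\frac{\eps^k}{k(k+1)}\in[\eps/2,1).
\]
These give the bound on $K_p$. Both $\lambda_p$ and $\delta_p$ tend to $1$ as $p\to0$.

For $y\in[0,B]$, let
\[
u(y):=1+\frac p\lambda\ln\big(1+\lambda(y-1)\big).
\]
The derivative of $u(y)-y^p$ is $p/(1+\lambda(y-1))-p/y^\eps$. The concave function $y^\eps$ meets the line $1+\lambda(y-1)$ at $y=1$ and $y=B$. It therefore lies below the line on $[0,1]$ and above it on $[1,B]$. Hence $u(y)-y^p$ is minimised at $y=1$, where it vanishes, and so $u(y)\ge y^p$. Since $-\ln(1-x)/x$ is increasing and $\lambda\le\eps$, we also have $u\ge u(0)\ge\delta_p$.

Lemma~\ref{lem:thin}, applied to the functions $u\circ f$ with $\delta=\delta_p$, gives
\[
\ln\E\big[(W_n^*)^p\big]\le\frac p{\lambda\delta_p}\,\E\sup_{f\in\calF}\sum_{i=1}^n\xi_i\ln f_\lambda(X_i).
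\]
By (A1), the supremum is at most the oracle's log-wealth on the retained observations. Given $\xi$, these form an iid sample of size at most $n$. The expectation is thus at most $M_n$.
\end{proof}

By Markov's inequality, \eqref{eq:moment} implies that, for all $t>0$,
\begin{equation}\label{eq:tail}
\PP\big(L_n>K_pM_n+t/p\big)\le e^{-t}.
\end{equation}
Taking $p$ near $1$ shows that, far above $M_n$, the tail of $L_n$ decays at least at the exponential rate of half a chi-square variable. No Wilks-type limit is needed for this. Taking $p$ near $0$ makes the coefficient of $M_n$ sharp instead.

\section{Path-wise and Almost Sure Regret}\label{sec:main}
The following lemma converts a fixed-time moment bound into a time-uniform one, at the cost $\ell_n$ of mixing over time scales. It holds for any class that contains the constant bet $1$.

\begin{lemma}\label{lem:stitch}
Let $p>0$, and let $c_m\ge0$ be symmetric statistics with $\E e^{pL_m-c_m}\le1$ for all $m\ge1$. Put $\bar c_n:=\max_{1\le m\le n}\Av_n[c_m]$. For every integer $j\ge3$,
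\[
\E\sup_{n\ge1}\exp\big\{(1-2/j)pL_n-\bar c_n-\ell_n\big\}\le j^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:main}. Fix $P$ and define
\begin{equation}\label{eq:G}
G_n:=\frac12+\sum_{j\ge3}j^{-4}\exp\big\{(1-3/j)L_n-\kappa j^2M_n-\ell_n\big\}.
\end{equation}

\begin{theorem}\label{th:path}
There is a $P$-martingale with $W_0=1$ and $W_n\ge G_n$ on every path. On every path, for all $n\ge1$ and $\eps\in(0,1]$, its regret satisfies
\begin{equation}\label{eq:path}
R_n\le\ell_n+\eps L_n+\frac{16(1+\kappa M_n)}{\eps^2}.
\end{equation}
Moreover, on $\calE_\alpha$,
\begin{equation}\label{eq:ville}
(1-\eps)R_n\le\ell_n+\eps\ln\frac1\alpha+\frac{16(1+\kappa M_n)}{\eps^2}.
\end{equation}
In particular, if $M_n=o(\ln\ln n)$, then $R_n$ and $L_n$ are at most $(1+o(1))\ln\ln n$ on every path in $\calE_0$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:moment}, Lemma~\ref{lem:stitch} applies with $p=1-1/j$ and $c_m=\kappa j^2M_m$. Since $(1-2/j)(1-1/j)\ge1-3/j$, the variable $G:=\sup_nG_n$ satisfies
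\[
\E G\le\frac12+\sum_{j\ge3}j^{-2}<1.
\]
Let $W_n$ be a version of $\E[G\mid X_1,\dots,X_n]/\E G$ that is at least $G_n$ everywhere. Keep only the term $j=\lceil3/\eps\rceil\le4/\eps$ in \eqref{eq:G} and use $4\ln j\le j^2$. This gives \eqref{eq:path}. Substituting $L_n=R_n+\ln W_n$ gives the remaining claims.
\end{proof}

Thus, when $M_n=o(\ln\ln n)$, the wealth is unbounded on any path where the oracle violates the upper LIL. We now state the main result.

\begin{theorem}\label{th:as}
Let the data be iid from $P$, and suppose that some $f\in\calF$ has mean one and positive variance under $P$. Every wealth process for $P$ has $R_n\ge L_n-O(1)$ almost surely, and the martingale of Theorem~\ref{th:path} has $R_n\le L_n+\ln2$. Furthermore, the following hold.
\begin{enumerate}
\item Almost surely,
\[
1\le\limsup_{n\to\infty}\frac{L_n}{\max\{M_n,\ln\ln n\}}\le2+4\kappa .
\]
The upper limit equals $1$ if $M_n/\ln\ln n$ tends to $0$ or to $\infty$.
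\item $L_n=O(\ln\ln n)$ almost surely if and only if $L_n/\ln\ln n$ is bounded in probability.
\item If $L_n/\ln\ln n\to0$ in probability, then $M_n=o(\ln\ln n)$ and
\[
\limsup_{n\to\infty}\frac{L_n}{\ln\ln n}=1\qquad\text{almost surely}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:main} for the proof. The two regret inequalities identify $L_n$ as the optimal almost sure regret. They are elementary, and a bettor who never bets also has regret $L_n$. The substance lies in the three numbered claims, and in attaining this regret together with \eqref{eq:path}.

Part 3 applies whenever $(L_n)$ is tight. So any limit theorem in distribution for $L_n$, whatever the limit law, implies the LIL with constant $1$.

\begin{remark}\label{rem:star}
Assumption (A1) cannot be dropped. Let $X=(U,Y)$, where $U$ is uniform on $[0,1]$ and $Y$ is an independent fair sign. Fix $c\in(0,1/2)$ and consider the fair bets
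\[
f(u,y)=(1+\theta y)\,\frac{e^{c\theta^2\mathbf 1_S(u)}}{\E e^{c\theta^2\mathbf 1_S(U)}}\le2,
\]
where $|\theta|\le1/2$ and $S$ is a finite union of intervals with rational endpoints. The oracle can cover the sample by a set $S$ of arbitrarily small measure. With $\bar Y_n$ the sample mean, almost surely
\[
L_n=n\max_{|\theta|\le1/2}\Big\{\bar Y_n\operatorname{artanh}\theta+\tfrac12\ln(1-\theta^2)+c\theta^2\Big\}=(1+o(1))\frac{n\bar Y_n^2}{2(1-2c)}.
\]
Hence $(L_n)$ is tight, but $\limsup_nL_n/\ln\ln n=1/(1-2c)$, which can be any number above $1$.
\end{remark}

\section{A Distribution-Free Wealth Process}\label{sec:free}
The martingale of Theorem~\ref{th:path} depends on $P$. To test the composite claim $\calP$, we replace $M_n$ by a quantity computed from the data. Let $\calH:=\{f-1:f\in\calF\}$ be the class of returns, and define
\[
\rho_m:=\E_\sigma\sup_{h\in\calH}\sum_{i=1}^m\big\{\sigma_ih(X_i)-h(X_i)^2\big\},\qquad\widehat M_n:=\max_{1\le m\le n}\Av_n[\rho_m].
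\]
In analogy with \eqref{eq:G}, set
\[
\widehat W_n:=\frac12+\sum_{j\ge3}j^{-4}\exp\big\{(1-3/j)L_n-256B^2j^5\widehat M_n-\ell_n\big\}.
\]
Call $\calF$ \emph{two-sided} if $-h/B\in\calH$ for all $h\in\calH$, so that every bet can be reversed at a small stake. The bounded-mean class is two-sided.

\begin{theorem}\label{th:free}
For every $P\in\calP$, $\E\sup_n\widehat W_n\le1$, so $\widehat W$ is a wealth process for all of $\calP$. There is a universal constant $C$ such that, on every path, for all $n\ge1$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:free}
L_n-\ln\widehat W_n\le\ell_n+\eps L_n+\frac{C(1+B^2\widehat M_n)}{\eps^5}.
\end{equation}
Hence $L_n$ and the regret are at most $(1+o(1))\ln\ln n$ on every path with $\sup_n\widehat W_n<\infty$ and $\widehat M_n=o(\ln\ln n)$. If $\calF$ is two-sided, these paths have probability one under every $P\in\calP$ for which $L_n/\ln\ln n\to0$ in probability.
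\end{theorem}

The proof, in Appendix~\ref{app:free}, selects a bet on a small random subsample and plays it on the remaining observations.

\begin{remark}\label{rem:threshold}
These guarantees can hold in games with no analogue of Cover's bound. Let $X=(U,Y)\in[0,1]\times\{\pm1\}$, and take the bets
\[
f(u,y)=1+\lambda y\,(2\cdot\mathbf 1\{u>s\}-1),\qquad|\lambda|\le1,\quad s\in\mathbb R.
\]
Consider any strategy that sees $U_n$ and then bets on $Y_n$ at even odds. An adversary can choose $U_n$ by bisection and $Y_n$ so that the strategy never gains. Some threshold then predicts every $Y_i$, so the regret is at least $n\ln2$.

On the other hand, sorting the $U_i$ and optimising over $\lambda$ gives $\rho_m\le\E\max_{k\le m}(S_m-2S_k)^2/(4m)$, where $(S_k)$ is a simple random walk. By Doob's inequality, $\widehat M_n\le9$ on every path. There is no conflict, because the validity of $\widehat W$ uses the iid assumption.
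\end{remark}

\section{Growth Rates and Worst-Case Regret}\label{sec:growth}

\paragraph{Growth rates.} If $M_n=o(n)$, then \eqref{eq:path} gives $\ln W_n\ge L_n-o(n)$ on every path. Now let the data be iid from an arbitrary law $Q$. The strong law, applied to each fixed bet, yields
\[
\liminf_n\frac{\ln W_n}{n}\ge\sup_{f\in\calF}\E_Q[\ln f(X)]\qquad Q\text{-almost surely}.
\]
So $W$ grows at least as fast as the best fixed bet for $Q$. By \eqref{eq:free}, the same holds for $\widehat W$ on the event $\widehat M_n=o(n)$.

\paragraph{Worst-case regret.} Using $L_n\le n\ln B$ and optimising over $\eps$ in \eqref{eq:path} gives
\[
R_n=O\big(n^{2/3}(1+M_n)^{1/3}\big)
\]
on every path, with a constant that depends only on $B$. The typical behaviour of the oracle therefore limits the worst-case regret against a simple claim. In the other direction, any $W_n$ with $\E W_n\le1$ has worst-case regret at least $\ln\E W_n^*$ \citep{shtarkov}. The next result shows that the exponent $2/3$, and the exponent $2$ in the bound on $K_p$, cannot be improved uniformly over classes.

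\begin{proposition}\label{prop:sharp}
For every even $k\ge4$, there are a law $P$ on a finite set and a class of mean-one bets satisfying (A1) and (A2) with $B=2$, such that $\sup_mM_m\le16$ and, for $n=k^3/2$,
\[
\ln\E W_n^*\ge\frac{k^2}6-\ln2,\qquad\ln\E\big[(W_n^*)^{1-1/(6k)}\big]\ge\frac{k^2}{12}-\ln2 .
\]
\end{proposition}
The construction is in Appendix~\ref{app:sharp}.

\section{Unbounded Bets and Irregular Models}\label{sec:unbounded}
The likelihood ratios of a statistical model usually satisfy neither (A1) nor (A2), and we now drop both. Let $\calF$ contain the constant $1$, and suppose that $Pf\le1$ for all $f\in\calF$. Put $H(f)^2:=2-2P\sqrt f$. When $f$ is a likelihood ratio, $H(f)$ is the Hellinger distance to $P$. Let $N(r,x)$ be the least number of brackets of $L^2(P)$-width $x$ that cover $\{\sqrt f:f\in\calF,\ H(f)\le r\}$.

\begin{theorem}\label{th:model}
Suppose that, for some finite $K,d\ge1$,
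\begin{equation}\label{eq:bracket}
N(r,\eta r)\le(K/\eta)^d\qquad\text{for all }r>0\text{ and }\eta\in(0,1].
\end{equation}
Then $\sup_n\E[(W_n^*)^p]<\infty$ for every $p\in(0,1)$, and
\[
\limsup_{n\to\infty}\frac{L_n}{\ln\ln n}\le1\qquad\text{almost surely}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:model}. Condition \eqref{eq:bracket} involves no differentiability. It allows, for example, a density with a jump at an unknown location, for which the normalised scores have no square-integrable envelope.

The theorem has a direct consequence for model selection. Suppose that $P$ lies in a model that is nested in a larger one satisfying \eqref{eq:bracket}. The log-likelihood ratio between the two models is at most $L_n$. A penalty gap of $c\ln\ln n$ with any $c>1$ therefore eventually excludes the larger model, almost surely. Regular models show that no $c<1$ works in general \citep[Remark~2.8]{GvH}.

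\section{Conclusions}
For iid data and bounded bets with fractional stakes, the optimal almost sure regret is governed by the larger of two quantities. One is the expected log-wealth of the oracle, and the other is the cost $\ln\ln n$ of mixing over time scales. The constant $1$ found by \citet{AR26} holds whenever the first is negligible, and it does not depend on a Gaussian approximation.

\paragraph{Limitations and future directions.} Our probability statements use iid data, whereas \citet{AR26} allow martingale dependence in their one-parameter game. The processes $W$ and $\widehat W$ are not mixtures of constant bets, and we make no claim about computing them efficiently. When $M_n$ and $\ln\ln n$ are comparable, we determine the order of the regret but not its constant. For unbounded bets, we give only a sufficient condition.

\appendix
\section{Proofs from Section~\ref{sec:main}}\label{app:main}

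\begin{proof}[Proof of Lemma~\ref{lem:stitch}]
For $k\ge0$, let $I_k:=\{n:k/j\le\ln n<(k+1)/j\}$. Fix a non-empty block $I_k$ with least element $m$, and put $U_n:=\Av_n[e^{pL_m-c_m}]$. By \eqref{eq:doob},
\[
\E\sup_{n\ge m}U_n^{1-1/j}\le1+\int_1^\infty x^{-j/(j-1)}\,dx=j .
\]
For $n\in I_k$ we have $m/n\ge e^{-1/j}\ge1-1/j$. Jensen's inequality and \eqref{eq:avg} then give $\ln U_n\ge(1-1/j)pL_n-\bar c_n$. Since $L_n$ and $\bar c_n$ are non-negative,
\[
\exp\{(1-2/j)pL_n-\bar c_n\}\le U_n^{1-1/j}.
\]
Let $\phi(x):=(4+x)\ln^2(4+x)$. On $I_k$, we have $e^{\ell_n}=\phi(\ln n)\ge\phi(\lfloor k/j\rfloor)$. Summing over blocks bounds the expectation in the lemma by
\[
\sum_{k\ge0}\frac j{\phi(\lfloor k/j\rfloor)}=j^2\sum_{i\ge4}\frac1{i\ln^2i}\le\frac{j^2}{\ln3}\le j^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:as}]
The two regret inequalities follow from $\PP(\calE_0)=1$ and from $W_n\ge1/2$. Put $a_n:=\max\{M_n,\ln\ln n\}$ and $\Lambda:=\limsup_nL_n/a_n$. By the Hewitt--Savage law, $\Lambda$ is almost surely constant.

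\medskip\noindent\textbf{Step 1 (Upper bound).} Apply Lemma~\ref{lem:stitch} with $c_m=pK_pM_m$. For each $p\in(0,1)$ and $j\ge3$, almost surely
\begin{equation}\label{eq:asupper}
(1-2/j)L_n\le K_pM_n+\ell_n/p+O(1).
\end{equation}
Divide by $a_n$, take the upper limit, and let $j\to\infty$. The choice $p=1/2$ gives $\Lambda\le4\kappa+2$. If $M_n/\ln\ln n\to0$, we get $\Lambda\le1/p$ and let $p\to1$. If $M_n/\ln\ln n\to\infty$, we get $\Lambda\le K_p$ and let $p\to0$. In both cases $\Lambda\le1$.

\medskip\noindent\textbf{Step 2 (Record times).} By \eqref{eq:tail} with $p=1/2$, there is a constant $C_B$, depending only on $B$, such that
\begin{equation}\label{eq:second}
\E L_n^2\le C_B\max\{M_n,1\}^2 .
\end{equation}
Suppose that $b>0$ and $M_n>b\ln\ln n$ for infinitely many $n$. For each such $n$, pick $m\le n$ with $\E L_m=M_n$. These $m$ tend to infinity, because $\E L_m\le m\ln B$. Hence
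\begin{equation}\label{eq:record}
\E L_m=M_m>b\ln\ln m\qquad\text{for infinitely many }m.
\end{equation}

\medskip\noindent\textbf{Step 3 (Lower bound).} By \eqref{eq:second}, the variables $L_n/a_n$, $n\ge3$, are uniformly integrable. Since $(L_n/a_n-\Lambda)_+\to0$ almost surely, it follows that $\limsup_n\E L_n/a_n\le\Lambda$. If $M_n>\ln\ln n$ infinitely often, then \eqref{eq:record} with $b=1$ gives $\Lambda\ge1$.

Otherwise, $a_n=\ln\ln n$ eventually. Let $f\in\calF$ have mean one and variance $s^2>0$, and put $S_n:=\sum_{i\le n}(f(X_i)-1)$. By the classical LIL, almost surely $S_n\sim s\sqrt{2n\ln\ln n}$ along a subsequence. Along it, $\lambda:=S_n/(ns^2)$ is positive and tends to zero. Using the bet $f_\lambda$, a Taylor expansion and the strong law give
\[
L_n\ge\lambda S_n-(1+o(1))\frac{\lambda^2ns^2}2=(1+o(1))\ln\ln n .
\]
So $\Lambda\ge1$ in this case too, which completes part 1.

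\medskip\noindent\textbf{Step 4 (From probability to expectation).} At all large times $m$ in \eqref{eq:record}, the Paley--Zygmund inequality and \eqref{eq:second} give
\[
\PP\Big(L_m>\frac b2\ln\ln m\Big)\ge\frac1{4C_B}.
\]
If $L_n/\ln\ln n$ is bounded in probability, this is impossible for large $b$. Hence $M_n=O(\ln\ln n)$, and \eqref{eq:asupper} gives $L_n=O(\ln\ln n)$ almost surely. The converse in part 2 is immediate. If $L_n/\ln\ln n\to0$ in probability, the display is impossible for every $b>0$. Hence $M_n=o(\ln\ln n)$, and part 3 follows from part 1.
\end{proof}

\section{Proofs from Section~\ref{sec:free}}\label{app:free}
If $0<b\le a$ and $h\in\calH$, then $(b/a)h\in\calH$ by (A1). Therefore
\begin{equation}\label{eq:scale}
\E_\sigma\sup_{h\in\calH}\sum_{i=1}^m\{a\sigma_ih(X_i)-bh(X_i)^2\}\le\frac{a^2}b\rho_m .
\end{equation}

\begin{lemma}\label{lem:split}
For $P\in\calP$, $m\ge1$ and $\eps\in(0,1)$,
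\[
\E\exp\big\{(1-\eps)L_m-256B^2\eps^{-5}\rho_m\big\}\le1.
\]
\end{lemma}
\begin{proof}
By monotone convergence, we may take the supremum in $L_m$ over a finite subclass containing $1$, while leaving $\rho_m$ unchanged. Put $\eta:=\eps/2$ and $\beta:=1/(8B^2)$. Let $\xi_i$ be iid $\operatorname{Ber}(\eta)$, independent of the data. Let $\tilde f$ be the first maximiser of $\sum_i\xi_i\ln f(X_i)$ in the finite subclass, with the convention $0\ln0=0$. Define
\[
T:=\sum_{i=1}^m(1-\xi_i)\ln\tilde f_{1-\eta}(X_i).
\]
Conditioning on $\xi$ and on the observations with $\xi_i=1$ shows that $\E e^T\le1$. By Jensen's inequality, $\E e^{\E_\xi T}\le1$. It remains to bound $\E_\xi T$ from below for fixed data.

The logarithm is $B^{-2}$-strongly concave on $(0,B]$. So, with $h=f-1$,
\[
\ln f_{1-\eta}\ge(1-\eta)\ln f+\frac{\eta(1-\eta)}{2B^2}h^2 .
\]
Combine this with $1-\xi_i=\xi_i(1-\eta)/\eta-(\xi_i-\eta)/\eta$ and $(1-\eta)^2\ge1/4$. We obtain
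\begin{equation}\label{eq:pointwise}
(1-\xi_i)\ln f_{1-\eta}\ge\frac{(1-\eta)^2}\eta\,\xi_i\ln f-\big\{(\xi_i-\eta)\chi(h)-\eta\beta h^2\big\},
\end{equation}
where $\chi(z):=\eta^{-1}\ln(1+(1-\eta)z)-\beta z^2$. On $[-1,B-1]$, we have $|\chi'|\le(1-\eta)\eta^{-2}+2\beta B\le\eta^{-2}$.

Evaluate \eqref{eq:pointwise} at $X_i$ with $f=\tilde f$, and sum over $i$. By the choice of $\tilde f$, we have $\E_\xi\sum_i\xi_i\ln\tilde f(X_i)\ge\eta L_m$. Since $(1-\eta)^2\ge1-\eps$,
\[
\E_\xi T\ge(1-\eps)L_m-\E_\xi\sup_{h\in\calH}\sum_i\big\{(\xi_i-\eta)\chi(h(X_i))-\eta\beta h(X_i)^2\big\}.
\]
Each $\xi_i-\eta$ is centred and lies in $[-1,1]$, so it is the conditional mean of a fair sign $\sigma_i$ given $\xi_i$. By Jensen's inequality, replacing $\xi_i-\eta$ by $\sigma_i$ can only increase the last expectation. By \eqref{eq:contr} and \eqref{eq:scale}, the result is at most $\eta^{-5}\beta^{-1}\rho_m=256B^2\eps^{-5}\rho_m$.
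\end{proof}

\begin{lemma}\label{lem:rho}
Let $\calF$ be two-sided. For every $\theta>0$, there is a constant $C_\theta$, depending only on $\theta$ and $B$, such that $\ln\E e^{\theta\rho_m}\le C_\theta M_m$ for all $m$.
\end{lemma}
\begin{proof}
\textbf{Step 1 (Mean).} Let $\lambda=1/(2B)$. For $h\in\calH$, both $1\pm\lambda h$ lie in $\calF$, and $|\lambda h|\le1/2$. The inequality $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ gives
\[
\pm h-h^2\le\lambda^{-1}\ln(1\pm\lambda h).
\]
Splitting the sum in $\rho_m$ according to the sign of $\sigma_i$, we get $\E\rho_m\le4BM_m$.

\medskip\noindent\textbf{Step 2 (Exponential moments).} Let $t$ range over the maps $\sigma\mapsto t_\sigma$ from $\{\pm1\}^m$ to the countable dense subclass of $\calH$. Put
\[
a_{t,i}(x):=\E_\sigma[\sigma_it_\sigma(x)]\in[-B,B],\qquad v_t(x):=\E_\sigma[t_\sigma(x)^2]\in[0,B^2].
\]
Then $\rho_m=\sup_t\sum_i(a_{t,i}-v_t)(X_i)$. The functions $u_{t,i}:=e^{\theta(a_{t,i}-v_t)}$ are at least $\delta:=e^{-\theta(B+B^2)}$. By convexity,
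\[
u_{t,i}-1\le\big(e^{\theta(a_{t,i})_+}-1\big)+\big(e^{-\theta v_t}-1\big)\le b_1(a_{t,i})_+-b_2v_t,
\]
where $b_1:=(e^{\theta B}-1)/B\ge\theta\ge b_2:=(1-e^{-\theta B^2})/B^2$.

Let $\xi$ be as in Lemma~\ref{lem:thin}. Fix the data, $\xi$ and $t$, and set $s_i:=\mathbf 1\{a_{t,i}(X_i)>0\}$. These indicators do not depend on $\sigma$, so
\[
\sum_i\xi_i\big(u_{t,i}(X_i)-1\big)\le\E_\sigma\sup_{h\in\calH}\sum_{i:\,\xi_i=1}\big\{b_1s_i\sigma_ih(X_i)-b_2h(X_i)^2\big\}.
\]
By \eqref{eq:contr}, we may replace each $s_i$ by $1$. By \eqref{eq:scale}, the right-hand side is then at most $b_1^2/b_2$ times the value of $\rho$ on the retained observations. This bound does not depend on $t$. Lemma~\ref{lem:thin} and Step 1 give the claim with $C_\theta=4Bb_1^2/(\delta b_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:free}]
By Lemma~\ref{lem:split}, Lemma~\ref{lem:stitch} applies with $p=1-1/j$ and $c_m=256B^2j^5\rho_m$. The bound $\E\sup_n\widehat W_n\le1$, inequality \eqref{eq:free} and its path-wise consequence now follow as in Theorem~\ref{th:path}.

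For the last claim, Steps 2 and 4 in the proof of Theorem~\ref{th:as} give $M_n=o(\ln\ln n)$. This implication does not use the existence of a fair bet. Inequality \eqref{eq:avg} also holds with $\rho$ in place of $L$, for the same reason. Hence $\Av_n[\rho_m]\le2\Av_n[\rho_{2^k}]$ when $2^k\le m<2^{k+1}$, and so
\[
\widehat M_n\le2\max_{k:\,2^k\le n}\Av_n[\rho_{2^k}].
\]
Fix $\theta>0$. By Lemma~\ref{lem:rho}, Jensen's inequality and \eqref{eq:doob}, for $k\ge1$,
\[
\PP\Big(\theta\sup_{n\ge2^k}\Av_n[\rho_{2^k}]>C_\theta M_{2^k}+2\ln k\Big)\le k^{-2}.
\]
Almost surely, only finitely many of these events occur. For the exceptional $k$, and for $k=0$, we use $\rho_m\le m/4$. Thus
\[
\theta\widehat M_n\le2C_\theta M_n+4\ln\ln n+O(1)\qquad\text{almost surely}.
\]
Therefore $\limsup_n\widehat M_n/\ln\ln n\le4/\theta$, and we let $\theta\to\infty$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
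\begin{proof}
Put $\tau:=1/k$ and $d:=k^2$. Let $X=(Z,J)$ be uniform on $\{0,1\}\times\{1,\dots,2d\}$. For each $d$-element subset $S$ of $\{1,\dots,2d\}$, define the mean-one bet
\[
f^S:=(2-\tau)(1-Z)+2\tau Z\,\mathbf 1\{J\in S\}.
\]
Let $\calF$ consist of all fractional versions of these bets.

\medskip\noindent\textbf{Step 1 (Bounding $M_m$).} The return of $f^S$ is
\[
h^S=(1-\tau)(1-2Z)+\tau Z\,(2\cdot\mathbf 1\{J\in S\}-1),
\]
and $1/2\le|h^S|\le1$. Use $\ln(1+z)\le z-z^2/4$ on $[-1,1]$ and optimise over the fraction. This gives
\[
L_m\le\frac4m\max_S\Big(\sum_{i\le m}h^S(X_i)\Big)^2 .
\]
The first term of $h^S$ contributes a sum with second moment at most $m$. Let $N_j$ count the observations equal to $(1,j)$. Since $|S|=d$, the second term contributes at most $\tau\sum_j|N_j-\E N_j|$ in absolute value. By the Cauchy--Schwarz inequality, this has second moment at most $\tau^2\cdot2d\cdot m/2=m$. Hence $\E L_m\le16$.

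\medskip\noindent\textbf{Step 2 (Moments).} Let $N:=\sum_{i\le n}Z_i$. If $N\le d$, then some $S$ contains every $J_i$ with $Z_i=1$, and so $W_n^*\ge(2-\tau)^{n-N}(2\tau)^N$. Therefore
\[
\E W_n^*\ge(1+\tau/2)^n\,\PP(N'\le d),\qquad N'\sim\operatorname{Bin}\Big(n,\frac\tau{1+\tau/2}\Big).
\]
For $n=k^3/2$, we have $\E N'\le d/2$, so the probability is at least $1/2$. Together with $\ln(1+\tau/2)\ge\tau/3$, this gives the first bound. The second follows from $(W_n^*)^{1-\eps}\ge e^{-\eps n}W_n^*$ with $\eps=1/(6k)$.
\end{proof}

\section{Proof of Theorem~\ref{th:model}}\label{app:model}
We use the following maximal inequality \citep[Lemma~3.4.2]{vdVW}. Let $Z_i$ be iid, and consider a countable class of functions $g$ with $|g|\le b$ and $\E g(Z_1)^2<s^2$. Let $N_{[\,]}(x)$ be its $L^2$ bracketing number at width $x$, and let $J:=\int_0^s\sqrt{1+\ln N_{[\,]}(x)}\,dx$. Then, for a universal constant $C_0$,
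\begin{equation}\label{eq:vdvw}
\E\sup_g\Big|\sum_{i\le n}\big(g(Z_i)-\E g(Z_i)\big)\Big|\le C_0\Big(\sqrt n\,J+\frac{bJ^2}{s^2}\Big).
\end{equation}

\begin{proof}
We may assume that $\calF$ is countable. It suffices to treat $p=1-\eps$ with $\eps\in(0,1/2]$. Below, $C$ denotes constants that depend only on $\eps$, $K$ and $d$. Write $\calF(r):=\{f\in\calF:H(f)\le r\}$, and note that $P(\sqrt f-1)^2\le H(f)^2$.

\medskip\noindent\textbf{Step 1 (A majorant).} By the weighted arithmetic--geometric mean inequality,
\[
v(y):=\frac\eps2+\eps\sqrt y+\Big(1-\frac{3\eps}2\Big)y\ \ge\ y^{1-\eps}.
\]
Also, $Pv(f)\le1-\eps H(f)^2/2$, because $Pf\le1$.

Let $D_r:=\sup_{f\in\calF(r)}|\sqrt f-1|$. By \eqref{eq:bracket}, at most $K^d$ brackets of width $r$ cover these square roots. Within each bracket, the supremum of $|\sqrt f-1|$ has $L^2(P)$ norm at most $2r$. Hence $PD_r^2\le4K^dr^2$.

Choose $A\ge4$ such that $16K^dA^{-\eps}\le\eps/16$. Where $f>A$, we have $f\le4(\sqrt f-1)^2$ and $f^{1-\eps}\le A^{-\eps}f$. Thus, for $f\in\calF(r)$,
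\[
f^{1-\eps}\le u_f:=v(f\wedge A)+4A^{-\eps}D_r^2,\qquad u_f\ge\frac\eps2,\qquad Pu_f-1\le-\frac{\eps H(f)^2}2+\frac{\eps r^2}{16}.
\]

\medskip\noindent\textbf{Step 2 (Thinning).} Let $\delta:=\eps/2$ and $g_f(\xi,x):=\xi\,(v(f(x)\wedge A)-1)/\delta$. The term in $u_f$ that involves $D_r$ does not depend on $f$. So, for any non-empty $\mathcal S\subseteq\calF(r)$, Lemma~\ref{lem:thin} gives
\[
\ln\E\sup_{f\in\mathcal S}\prod_{i\le n}f(X_i)^{1-\eps}\le n\sup_{f\in\mathcal S}(Pu_f-1)+\E\sup_{f\in\mathcal S}\sum_{i\le n}\big(g_f(\xi_i,X_i)-\E g_f\big).
\]
The map $y\mapsto v(y^2\wedge A)-1$ is bounded, non-decreasing and Lipschitz on $[0,\infty)$, and it vanishes at $y=1$. Hence $|g_f|\le C$ and $\|g_f\|_2<Cr$. For the same reason, the $g_f$ are covered by $(K/\eta)^d$ brackets of width $C\eta r$. By \eqref{eq:vdvw}, the last expectation is at most $C(\sqrt n\,r+1)$.

\medskip\noindent\textbf{Step 3 (Summing over shells).} Let $r_j:=2^j/\sqrt n$. Apply Step 2 to the ball $\calF(r_0)$ and to each shell $\calF(r_j)\setminus\calF(r_{j-1})$, $j\ge1$. On the ball, $n(Pu_f-1)\le1$. On the $j$-th shell, $n(Pu_f-1)\le-\eps4^j/16$. Therefore
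\[
\E\big[(W_n^*)^{1-\eps}\big]\le e^C+\sum_{j\ge1}\exp\Big\{-\frac{\eps4^j}{16}+C2^j\Big\},
\]
which is finite and does not depend on $n$.

Finally, apply Lemma~\ref{lem:stitch} with $c_m$ equal to a constant. It gives $(1-2/j)pL_n\le\ell_n+O(1)$ almost surely, for every $j\ge3$. Letting $j\to\infty$ and $p\to1$ completes the proof.
\end{proof}

\end{document}
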